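# Almost Exogenous Without Resets: Minimax Regret under Relative Action Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

In an exogenous Markov decision process, the learner controls known dynamics driven by an outside Markov chain on $S$ states. Recent work lets actions disturb this chain slightly but restarts it after every episode, which erases any lasting effect. We study one uninterrupted run of $T$ steps and measure regret against the best policy for the whole run.

We assume that actions change each transition probability by a relative amount at most $\varepsilon$, that the chain satisfies a quantitative aperiodicity condition, and that a bad endogenous state costs at most $H$. The chain may be reducible or mix arbitrarily slowly, and the known rewards may vary with time. For $S$ above an absolute constant, $4\le H\le T$ and $T\ge S^4$, the minimax expected regret over arbitrarily large finite endogenous and action spaces is

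$$\min\Big\{T,\ S\sqrt{HT}+\varepsilon\big(\sqrt H+S^{3/2}\big)T\Big\}$$

up to a factor $O(\log T)$. Predict-then-optimize attains this rate without knowing $\varepsilon$ or $H$. The main tool is a finite-time perturbation bound: adaptive relative perturbations of such a chain move its time-$n$ law by $O(\varepsilon S^{3/2}\log n)$, and the exponent $3/2$ is optimal. If influence is bounded only in $\ell_1$, every learner can suffer linear regret already at $\varepsilon=1/T$.

## 1 Introduction

A trader treats prices as exogenous, and a retailer treats demand as exogenous, because each is a small part of a large system. The assumption lets one observed input sequence evaluate every policy, so learning needs no exploration (Sinclair et al., 2023; Liang et al., 2026).

The paper *Almost Exogenous* (Anonymous, 2027; henceforth AE) asks how far the assumption can fail. It lets an action $a$ move the exogenous transition law by $\varepsilon|a|$ in $\ell_1$ and proves regret $\widetilde O(\sqrt K+\varepsilon K)$ over $K$ episodes. Its lower bounds apply to particular planners.

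Every episode in that model starts from the same state, so the learner's effect on its surroundings is undone after $H$ steps. A real market keeps running when an order is completed. A small push, repeated many times, might move it into a regime that it rarely or never leaves. Applying AE's bound to one episode of length $T$ with unit actions gives a loss of order $\varepsilon T$ per step, which is vacuous once $T$ exceeds $1/\varepsilon$. This raises the question we study:

> *If the exogenous process is never restarted and need not mix, can a learner still afford to ignore its own influence?*

The answer depends on how influence is measured. Under an $\ell_1$ bound, an action can create a transition into a trap, and no learner is safe. Suppose instead that actions rescale the probabilities of existing transitions, as when an order makes a price move a few percent more likely. Then we show that the price of influence is polynomial in the number of exogenous states and independent of their mixing time. Our contributions are as follows.

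**A mixing-free perturbation bound.** Under an aperiodicity condition, adaptive relative perturbations of size $\varepsilon$ move the time-$n$ law of an $S$-state chain by $O(\varepsilon S^{3/2}\log n)$ in total variation (Theorem 1). The classical bound for stationary laws is $O(\varepsilon S)$. At finite times the exponent is larger, and $3/2$ cannot be improved.

**Regret without resets.** Assume in addition that a bad endogenous state costs at most $H$. Then predict-then-optimize (PTO) has expected regret $\widetilde O(S\sqrt{HT}+\varepsilon(\sqrt H+S^{3/2})T)$ (Theorem 3). The comparator knows the true dynamics and may steer the exogenous process throughout the run.

**Matching lower bounds for all learners.** For $S$ above a constant, $4\le H\le T$ and $T\ge S^4$, each of the three terms is necessary (Theorem 5). The term $\varepsilon S^{3/2}T$ arises with two actions, time-varying rewards and no endogenous state. Pure exploitation is therefore minimax optimal in this model, up to one logarithm, at every level of influence.

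## 2 Related Work

**Learning with exogenous inputs.** Sinclair et al. (2023), Wan et al. (2024), Liang et al. (2026) and Maran et al. (2026) exploit exact exogeneity in episodic problems. AE is the closest work. It introduces bounded action influence and analyzes PTO under it, and we take from it the question, the state decomposition and the algorithm. Our influence assumption is more restrictive, but we remove the resets and use a comparator that acts over the whole run. Farias et al. (2022) exploit small transition effects to estimate steady-state treatment effects.

**Continuing problems.** Guarantees for a single trajectory usually require bounded diameter or bias span (Bartlett & Tewari, 2009; Jaksch et al., 2010), so that mistakes can be repaired. We require this only of the endogenous coordinate. Our criterion is a form of policy regret (Arora et al., 2012).

**Perturbation of Markov chains.** Standard bounds that hold uniformly in time scale with the mixing time (Mitrophanov, 2005). Under relative perturbations, O'Cinneide (1993) obtained a mixing-free $O(\varepsilon S)$ bound for stationary laws, and Solan (2003) obtained one for discounted values. Both quantities average over time, so neither controls time-varying rewards. Some use of time-homogeneity is necessary: inhomogeneous chains can amplify a bias by a power of $\log n$ that grows with $S$ (Brody & Verbin, 2010; Steinberger, 2013). We know of no earlier mixing-free bound at a fixed time $n$ that is polynomial in $S$ and $\log n$.

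**Borrowed techniques.** Our proof of Theorem 1 combines the invariant-polygon idea of Dmitriev & Dynkin (1946), contour estimates for Ritt operators (Nagy & Zemánek, 1999), and Tanaka's formula. Lemma 11 is a Hellinger chain rule of the kind used by Foster et al. (2021). The doubling schedule follows Jaksch et al. (2010).

## 3 Setting

The interaction lasts for steps $t=0,\dots,T-1$ and starts from a fixed state $(x_0,\xi_0)$. The endogenous state $x_t$ lies in a finite set $\mathcal X_t$, and the exogenous state $\xi_t$ lies in a set $\Xi$ of size $S\ge2$. The learner chooses $a_t$ from a finite nonempty set $\mathcal A_t(x_t,\xi_t)$ and earns $r_t(x_t,a_t,\xi_t)\in[0,1]$. Then

$$\xi_{t+1}\sim P_\varepsilon(\cdot\mid\xi_t,x_t,a_t),\qquad x_{t+1}=f_t(x_t,a_t,\xi_{t+1}).$$

The action sets, rewards and maps $f_t$ are known. The kernel $P_\varepsilon$ is unknown, as is the reference kernel $P_0$ below.

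**Assumption R1 (Relative action influence).** *For some stochastic matrix $P_0$, some $\varepsilon\in[0,1]$, and all $\xi,x,a,\xi'$,*

$$|P_\varepsilon(\xi'\mid\xi,x,a)-P_0(\xi,\xi')|\le\varepsilon P_0(\xi,\xi').$$

**Assumption R2 (Aperiodicity).** *For each $\xi$ there is an integer $\ell\ge0$ with*

$$\sum_{\xi'}\min\{P_0^{\ell}(\xi,\xi'),P_0^{\ell+1}(\xi,\xi')\}\ge\frac{\ell+1}{2S}.$$

With $\ell=0$, this covers every chain whose holding probabilities are at least $1/(2S)$. With $\ell=1$, it covers independent, identically distributed inputs. It allows transient states, several closed classes, and arbitrarily rare moves between regimes.

For a stochastic matrix $Q$, let $V^Q_t(x,\xi)$ be the optimal expected reward from time $t$ onward when the inputs follow $Q$ regardless of the actions. Set $V_T^Q=0$.

**Assumption R3 (Endogenous recovery).** *For an integer $1\le H\le T$ and all $Q,t,\xi$ and $x,x'\in\mathcal X_t$,*

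$$|V_t^Q(x,\xi)-V_t^Q(x',\xi)|\le H.$$

**Remark 1.** R3 concerns only the known part of the model. It holds if $x$ is reset every $H$ steps, which is AE's protocol with the exogenous state carried across episodes. It also holds for an inventory that can be topped up or written off to match any other inventory level.

**Regret.** We compare with the best policy for the entire run, evaluated in the true environment:

$$\mathrm{Regret}(T)=\sup_\pi\mathbb E^\pi\sum_{t<T}r_t-\mathbb E^{\rm learner}\sum_{t<T}r_t.$$

The two expectations involve different exogenous trajectories. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 4 Mixing-free perturbation bounds

Let $P$ be an $S\times S$ stochastic matrix. An *$\varepsilon$-perturbation* of $P$ is an adapted process $(\xi_t)$, with $\xi_0$ fixed, whose conditional laws $p_t=\mathbb P(\xi_{t+1}=\cdot\mid\mathcal F_t)$ satisfy $|p_t(y)-P(\xi_t,y)|\le\varepsilon P(\xi_t,y)$. Under R1, every policy generates an $\varepsilon$-perturbation of $P_0$.

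**Theorem 1 (Finite-time sensitivity).** *If $P$ satisfies R2, then for every $\varepsilon$-perturbation and every $n\ge1$,*

$$\mathrm{TV}\big(\mathrm{law}(\xi_n),\,P^n(\xi_0,\cdot)\big)\le C\varepsilon S^{3/2}\ln(2n).$$

*Proof sketch.* Fix $g:\Xi\to[0,1]$ and follow the reference forecast $M_t=P^{n-t}g(\xi_t)$. The perturbation changes its mean by about $\varepsilon$ times the expected length of its path, at most. We split this length according to the current state $s$.

On a time interval where $P^{n-t}g(s)$ is monotone, all moves made from $s$ together cost about one oscillation of $M$, however many moves there are. Since $M$ has bounded quadratic variation, $N$ such intervals cost $O(\sqrt N)$. A spectral argument shows that $N=O(S\ln^2(2n))$ intervals suffice. Summing over $s$ gives the bound. Appendix A has the details.

When the law is averaged over equally spaced times, a simpler bound holds for every chain.

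**Proposition 2 (Arbitrary chains).** *For every $P$, every $\varepsilon$-perturbation, every $g:\Xi\to[0,1]$ and all $H,K\ge1$,*

$$\Big|\frac1K\sum_{k=1}^K\big(\mathbb Eg(\xi_{kH})-P^{kH}g(\xi_0)\big)\Big|\le6\varepsilon SH.$$

## 5 Reset-free learning

**Algorithm.** Let $n_t(\xi)$ count the transitions out of $\xi$ made before time $t$. PTO keeps a model $Q$, initially uniform, and stored counts $n^\circ$, initially zero. At time $t$ it does the following.

1. If $n_t(\xi)\ge\max\{1,2n^\circ(\xi)\}$ for some $\xi$, set $n^\circ=n_t$ and replace $Q$ by the empirical transition matrix. Transitions are pooled over actions and endogenous states, and unvisited rows are uniform.
2. Play an action attaining $V_t^Q(x_t,\xi_t)$, with a fixed rule for ties.

The algorithm uses neither $\varepsilon$ nor $H$.

**Theorem 3 (Regret of PTO).** *Under R1–R3,*

$$\mathrm{Regret}(T)\le C\Big[S\sqrt{HT}\,\ln(2ST)+\varepsilon\sqrt H\,T+\varepsilon S^{3/2}T\ln(2T)\Big].$$

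*Suppose that the run consists of identical episodes of length $H$, with only $x$ reset between them. Then R2 may be dropped if the last term is replaced by $\varepsilon SHT$.*

*Proof sketch.* By R3, the reward available in a block of $H$ steps is, up to telescoping terms, a function of the exogenous state at the start of the block. Estimation error gives the first term. Influence within a block gives the second. The learner and the comparator may enter a block in different exogenous states, and Theorem 1 bounds this discrepancy by the third. Appendix B gives the proof.

Theorem 1 also applies to other algorithms. Suppose that $x$ is reset every $H$ steps and $T=KH$. Let $v_k(\xi)$ be the optimal value of episode $k$, started from $\xi$, in the true environment. The usual *episodic regret* is $\sum_{k<K}v_k(\xi_{kH})-\sum_tr_t$. It ignores the learner's effect on later initial states.

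**Corollary 4 (Transfer of episodic guarantees).** *In this setting, under R1 and R2, every learner's regret is at most its expected episodic regret plus $C\varepsilon S^{3/2}T\ln(2T)$.*

*Proof.* Any policy $\pi$ earns at most $\sum_k\mathbb E^\pi v_k(\xi_{kH})$. Since $0\le v_k\le H$, it remains to apply Theorem 1 to $\pi$ and to the learner. □

## 6 Lower bounds

**Theorem 5.** *There is an absolute constant $S_0$ with the following property. Let $S\ge S_0$, $4\le H\le T$, $T\ge S^4$ and $\varepsilon\in[0,1]$. For every learner and each bound below, some instance satisfying R1–R3 forces that bound.*

*(a) $\mathrm{Regret}(T)\ge cT\min\{1,\varepsilon S^{3/2}\}$. The instance has two actions, one endogenous state and time-varying rewards, and the learner may be told $P_0$.*

*(b) $\mathrm{Regret}(T)\ge c\min\{T,S\sqrt{HT}\}$. The instance has no action influence.*

*(c) $\mathrm{Regret}(T)\ge cT\min\{1,\varepsilon\sqrt H\}$.*

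**A noisy clock.** The instance for (a) explains the exponent. A slow cycle of about $S$ states completes a turn with relative timing error $S^{-1/2}$, so it keeps its phase for about $S$ turns. Once per turn, a fast random walk on about $S$ further states decides whether to advance or delay the clock by a fraction $S^{-1/2}$ of a turn. Biasing each step of this walk by $\varepsilon$ biases its outcome by $\varepsilon S$. The accumulated phase shift is

$$S\cdot S^{-1/2}\cdot\varepsilon S=\varepsilon S^{3/2}.$$

The run contains only about $S^3$ walk steps, however large $T$ is. These are too few to reveal the direction of the bias. Appendix C makes this precise.

**Corollary 6 (Minimax regret).** *In the parameter range of Theorem 5, let $\mathfrak R$ be the minimax regret over all finite instances satisfying R1–R3. Then*

$$c\,\Phi\le\mathfrak R\le C\,\Phi\ln T,\qquad\Phi=\min\Big\{T,\ S\sqrt{HT}+\varepsilon\big(\sqrt H+S^{3/2}\big)T\Big\}.$$

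This follows from Theorems 3 and 5 and the trivial bound $T$. For long runs, influence is thus tolerable up to $\varepsilon\approx1/(\sqrt H+S^{3/2})$, ignoring a logarithm. Under an $\ell_1$ bound, the tolerance is at most of order $1/T$.

**Proposition 7.** *Replace R1 by AE's condition $\|P_\varepsilon(\cdot\mid\xi,x,a)-P_0(\xi,\cdot)\|_1\le\varepsilon|a|$, and let $T\ge2$. Every learner has regret at least $cT\min\{1,\varepsilon T\}$ on some instance with three exogenous states and actions $\{0,1\}$ that satisfies R2 and R3.*

*Proof.* Take one endogenous state and $P_0=I$. The exogenous states pay $1/2$, $1$ and $0$, and the process starts in the first. There, action $1$ moves it with probability $\varepsilon/2$ to a fixed destination, chosen uniformly from the other two before the run.

The destination is independent of the departure time, so every learner earns $T/2$ on average. The optimal policy stays if the destination is bad. If it is good, that policy gains $\frac12\sum_{t<T}(1-(1-\varepsilon/2)^t)\ge cT\min\{1,\varepsilon T\}$. □

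## 7 Conclusion and limitations

Under relative influence, aperiodicity and endogenous recovery, the exogenous abstraction remains useful over a run with no resets and no mixing. Its worst-case price per step is of order $\varepsilon(\sqrt H+S^{3/2})$, up to a logarithm and capped at one, and no learner can do better in the range of Theorem 5.

R1 is more restrictive than an $\ell_1$ bound, and our rates do not exploit action magnitudes or budgets. Parts (b) and (c) of Theorem 5 use large action sets. The results concern expected regret, and PTO needs an exact planner for exogenous models. We leave open whether the logarithm in Theorem 1 can be removed, and what the sharp sensitivity is for periodic chains.

## A Proofs of the perturbation bounds

Here $\|\cdot\|$ is the supremum norm on $\mathbb C^S$ or its operator norm, and $R(z)=(zI-P)^{-1}$.

### A.1 Forecasts have few monotone pieces

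**Lemma 8 (Resolvent bounds).**

*(a) For every stochastic $P$ and real $\omega\ne0$, $\|R(1+i\omega)\|\le4\pi S/|\omega|$.*

*(b) Under R2, $\|R(z)\|\le16S/|z-1|^2$ whenever $|z|=1$ and $z\ne1$.*

*Proof.* In each case, take $F$ with $\|F\|=1$. It suffices to bound $\beta=\|zF-PF\|$ from below.

(a) Let $z=1+i\omega$. Let $h(\phi)=\max_s\mathrm{Re}(e^{-i\phi}F(s))$ be the support function of the polygon $\mathrm{conv}\,F(\Xi)$. For $0<u\le1$, the entries of $(1-u)F+uPF$ lie in this polygon and are within $u\beta$ of those of $(1+iu\omega)F$. Therefore

$$|1+iu\omega|\,h(\phi-\arctan(u\omega))\le h(\phi)+u\beta.$$

Letting $u\downarrow0$ gives $-\omega h'\le\beta$ almost everywhere. Since $\int_0^{2\pi}h'=0$, we obtain $\int|h'|\le4\pi\beta/|\omega|$.

It remains to show that $\int|h'|\ge1/S$. We have $\max h=1$, so this is clear if $\min h<1/2$. Otherwise split the circle into at most $S$ arcs, on each of which one vertex attains the maximum. On such an arc $h''=-h\le-1/2$, so an arc of length $\lambda$ contributes at least $\lambda^2/8$. The total is at least $(2\pi)^2/(8S)\ge1/S$.

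(b) Choose $s$ with $|F(s)|=1$. Since $|P^jF(s)-z^jF(s)|\le j\beta$,

$$\sum_yP^j(s,y)\,|F(y)-z^jF(s)|^2\le2-2\,\mathrm{Re}\big(\overline{z^jF(s)}\,P^jF(s)\big)\le2j\beta.$$

Take $\ell$ from R2. For every $y$,

$$|z-1|^2\le2|F(y)-z^\ell F(s)|^2+2|F(y)-z^{\ell+1}F(s)|^2.$$

Summing against $\min\{P^\ell(s,y),P^{\ell+1}(s,y)\}$ gives $\frac{\ell+1}{2S}|z-1|^2\le8(\ell+1)\beta$. □

**Lemma 9 (Monotone pieces).** *Assume R2. Let $k_0=\lceil C_1S^3\ln^2(2n)\rceil$ for a large absolute constant $C_1$, and suppose that $n>k_0$. For every $s$ and $g:\Xi\to[0,1]$, the range $[k_0,n]$ splits into at most $CS\ln^2(2n)$ consecutive integer intervals, sharing endpoints, on each of which $k\mapsto P^kg(s)$ is within $1/n$ of a monotone sequence.*

*Proof.* Put $\eta=1/(30S)$ and $\varrho=1-\eta^2/(128S)$. If $\|R(z_0)\|\le\rho$ and $|z-z_0|\le1/(2\rho)$, a Neumann series gives $\|R(z)\|\le2\rho$. Apply this with $z_0=1+i\,\mathrm{Im}\,z$ and with $z_0=z/|z|$. Lemma 8 yields:

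1. If $z\ne1$ and $0\le1-\mathrm{Re}\,z\le\eta|z-1|$, then $\|R(z)\|\le26S/|z-1|$.
2. If $\varrho\le|z|\le1$ and $|z-1|\ge\eta$, then $\|R(z)\|\le128S/\eta^2$.

*Step 1: a contour.* Consider the two rays $z=1+r(-\eta\pm i\sqrt{1-\eta^2})$, $r\ge0$, on which $|z|^2=1-r(2\eta-r)$. Each is inside the disc $|z|<\varrho$ at $r=\eta$ and leaves it at some $r\in(\eta,2\eta)$. Let $\Gamma$ consist of the segments from $1$ to these exit points and the arc of $|z|=\varrho$ that joins them through $-\varrho$.

By item 1, every eigenvalue other than $1$ lies strictly between the rays. By item 2, it satisfies $|z|<\varrho$ or $|z-1|<\eta$. Hence $\Gamma$ encloses it. The eigenvalue $1$ is semisimple because $P$ is power bounded, so $(z-1)R(z)$ is holomorphic at $1$. For $D\ge1$, therefore,

$$P^k(P-I)^D=\frac1{2\pi i}\oint_\Gamma z^k(z-1)^DR(z)\,dz.$$

On the parts of the rays with $r\le\eta$, we have $|z|^k\le e^{-k\eta r/2}$ and $\|R(z)\|\le26S/r$. On the rest of $\Gamma$, we have $|z|\le\varrho$ and $\|R(z)\|\le CS^3$. Integrating,

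$$\|P^k(P-I)^D\|\le CS\,(D-1)!\,(60S/k)^D+CS^3\,2^De^{-ck/S^3}.\tag{1}$$

*Step 2: polynomial approximation.* Newton's formula reads

$$P^{k+j}=\sum_{i<D}\binom jiP^k(P-I)^i+\sum_{l=0}^{j-D}\binom{j-1-l}{D-1}P^{k+l}(P-I)^D.$$

Since $\|P\|=1$, the second sum has norm at most $\binom jD\|P^k(P-I)^D\|$. For $k_0\le k\le n$ and $j\le k/(120S)$, Eq. (1) bounds this by

$$CS\,2^{-D}+CS^3(2n)^De^{-ck_0/S^3}.$$

We have $S^3\le n$. So the bound is at most $1/n$ if we take $D=\lceil C\ln(2n)\rceil$ and then take $C_1$ large.

Thus on $[k,k+\lfloor k/(120S)\rfloor]$ the sequence is within $1/n$ of a polynomial of degree less than $D$. The values of that polynomial at integers form at most $D$ monotone runs. Finally, $O(S\ln(2n))$ such intervals cover $[k_0,n]$. □

### A.2 Path length

Write $\Delta M_t=M_{t+1}-M_t$.

**Lemma 10 (Discrete Tanaka inequality).** *For any real sequence $M$ and times $t_1<\dots<t_{l+1}$,*

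$$\sum_{i\le l}|\Delta M_{t_i}|\le\sum_{i\le l}|M_{t_{i+1}}-M_{t_i}|-\sum_{i\le l}\ \sum_{t_i<t<t_{i+1}}\mathrm{sgn}(M_t-M_{t_i})\,\Delta M_t.$$

*Proof.* Fix $i$. The quantity $|M_t-M_{t_i}|$ equals $|\Delta M_{t_i}|$ at $t=t_i+1$. By convexity, each later increment is at least $\mathrm{sgn}(M_t-M_{t_i})\Delta M_t$. Sum over $t$ and $i$. □

*Proof of Theorem 1.* Put $A=S^{3/2}\ln(2n)$. We may assume that $\varepsilon A$ is below a small absolute constant, since otherwise the claim is trivial. Fix $g:\Xi\to[0,1]$ and define

$$M_t=P^{n-t}g(\xi_t),\qquad\sigma_t=\sum_yP(\xi_t,y)\,\big|P^{n-t-1}g(y)-M_t\big|.$$

The same sum without absolute values is zero. Hence

$$\big|\mathbb E[\Delta M_t\mid\mathcal F_t]\big|\le\varepsilon\sigma_t,\qquad\mathbb E\big[|\Delta M_t|\mid\mathcal F_t\big]\ge(1-\varepsilon)\sigma_t.\tag{2}$$

Let $\mathcal V=\mathbb E\sum_{t<n}\sigma_t$ and $\mathcal Q=\mathbb E\sum_{t<n}(\Delta M_t)^2$. A subscript $I$ restricts these sums to the steps of an interval $I$. By Eq. (2), $|\mathbb Eg(\xi_n)-P^ng(\xi_0)|\le\varepsilon\mathcal V$, so it suffices to prove $\mathcal V\le CA$. Expanding $M_{t+1}^2-M_t^2$ and using $0\le M_t\le1$ gives

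$$\mathcal Q\le1+2\varepsilon\mathcal V.\tag{3}$$

*Step 1: the final steps.* By Cauchy–Schwarz, the last $\min\{n,k_0\}$ steps contribute at most $\sqrt{k_0\mathcal Q}\le CA\sqrt{\mathcal Q}$ to $\mathbb E\sum_t|\Delta M_t|$.

*Step 2: one state and one piece.* Fix $s$. Lemma 9 splits the remaining times into $N\le CS\ln^2(2n)$ deterministic intervals. For one of them, $I=[u,v]$, let $t_1<\dots<t_l$ be the visits to $s$ in $[u,v)$, and put $t_{l+1}=v$. Write $\mathrm{osc}_I=\max_IM-\min_IM$.

At the visits, $M_t=P^{n-t}g(s)$, which is within $1/n$ of a monotone sequence. Therefore

$$\sum_{i\le l}|M_{t_{i+1}}-M_{t_i}|\le2\,\mathrm{osc}_I+2l/n.$$

In the last sum of Lemma 10, the coefficient of $\Delta M_t$ is $\mathcal F_t$-measurable. By Eq. (2), that sum has expectation at most $\varepsilon\mathcal V_I$ in absolute value. Splitting $M$ into a martingale and its drift, and applying Doob's $L^2$ inequality, gives $\mathbb E\,\mathrm{osc}_I\le4\sqrt{\mathcal Q_I}+\varepsilon\mathcal V_I$. Thus

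$$\mathbb E\sum_{i\le l}|\Delta M_{t_i}|\le8\sqrt{\mathcal Q_I}+3\varepsilon\mathcal V_I+2\,\mathbb El/n.$$

*Step 3: assembly.* Sum over intervals, using $\sum_I\sqrt{\mathcal Q_I}\le\sqrt{N\mathcal Q}$, and then over states. With Step 1 and Eqs. (2) and (3),

$$(1-\varepsilon)\mathcal V\le CA\sqrt{\mathcal Q}+3S\varepsilon\mathcal V+2\le CA(1+\varepsilon\mathcal V).$$

Since $\mathcal V\le n$ is finite and $\varepsilon A$ is small, $\mathcal V\le CA$. □

*Proof of Proposition 2.* We may assume that $\varepsilon SH\le1/4$. For $t\le KH$, set

$$M_t=\frac1K\sum_{1\le k\le t/H}g(\xi_{kH})+c_t(\xi_t),\qquad c_t=\frac1K\sum_{t/H<k\le K}P^{kH-t}g.$$

This process lies in $[0,1]$, and its increments have mean zero under $P$. So Eq. (2) holds, with $\sigma_t$ the mean absolute increment under $P$. Let $\mathcal V=\mathbb E\sum_t\sigma_t$.

Apply Lemma 10 to the visits to one state at times in one residue class modulo $H$, with final time $KH$. The first part of $M_t$ is nondecreasing. Along these visits the second part is nonincreasing, because $c_t-c_{t+H}=P^{KH-t}g/K\ge0$. Each part has total variation at most $1$, and the final segment adds at most $1$.

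Summing over the $SH$ choices gives $(1-\varepsilon)\mathcal V\le SH(3+\varepsilon\mathcal V)$. Hence $\mathcal V\le6SH$ and $|\mathbb EM_{KH}-M_0|\le6\varepsilon SH$. □

## B Proof of the regret bound

### B.1 Predicting one block

For distributions $p,q$, write $\mathsf h(p,q)=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$.

**Lemma 11 (Path comparison).** *Let $\mathbb P,\mathbb Q$ be laws of a sequence of length $n$, with successive conditional laws $p_t,q_t$. For every stopping time $\tau\le n$,*

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\mathbb P(\tau<n)+8\sqrt\gamma,\qquad\gamma=\mathbb E_{\mathbb P}\sum_{t<\tau}\mathsf h(p_t,q_t).$$

*Proof.* Assume $\gamma\le1$ and work under $\mathbb P$. Let $Z_t$ be the square root of the likelihood ratio of $\mathbb Q$ to $\mathbb P$ after $t$ steps. Then $Z_t^2$ is a supermartingale and $\mathbb E[Z_{t+1}\mid\mathcal F_t]=Z_t(1-\mathsf h(p_t,q_t))$.

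Let $\tau'$ be the minimum of $\tau$ and the first time that $Z_t>2$. Then $1-\mathbb EZ_{\tau'}\le2\gamma$. It follows that $\mathbb E(Z_{\tau'}-1)^2\le4\gamma$ and $\mathbb P(\tau'<\tau)\le4\gamma$. Finally,

$$\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E(1-Z_n^2)_+\le\mathbb P(\tau'<n)+2\,\mathbb E|1-Z_{\tau'}|\le\mathbb P(\tau<n)+4\gamma+4\sqrt\gamma.\quad\square$$

Cut time into $K=\lceil T/H\rceil\le2T/H$ blocks with endpoints $t_k=\min\{kH,T\}$. Let $d_k(Q)$ be the total variation distance between two laws of the exogenous path in block $k$: its true law given the history at $t_k$, and the $Q$-chain started at $\xi_{t_k}$. R1 gives $\mathsf h(p_t,P_0(\xi_t,\cdot))\le\varepsilon^2/2$. So under every policy,

$$d_k(P_0)\le6\varepsilon\sqrt H.\tag{4}$$

Let $Q_k$ be the model that PTO uses at time $t_k$, and put $\Lambda=\ln(2S^2T^2)$. Each state triggers at most $1+\log_2T$ updates, so there are at most $U=S(1+\log_2T)$ in all.

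**Lemma 12 (Estimation).** *Under PTO, $\mathbb E\sum_kd_k(Q_k)\le U+C\big(\varepsilon\sqrt{KT}+S\Lambda\sqrt K\big)$.*

*Proof.* By Freedman's inequality (1975), a martingale with increments bounded by $1$ and predictable variance at most $v$ exceeds $\sqrt{2v\Lambda}+\Lambda$ in absolute value with probability at most $2e^{-\Lambda}$. Apply it to the first $n$ transitions out of $\xi$, and take a union bound over $\xi,\xi',n$. With probability at least $1-1/T$, every empirical frequency $\hat p$ and its reference probability $p$ satisfy

$$|\hat p-p|\le\varepsilon p+2\sqrt{p\Lambda/n}+\Lambda/n.$$

An inequality $|\hat p-p|\le a\sqrt p+b$ implies $|\sqrt{\hat p}-\sqrt p|\le a+\sqrt b$. Hence each row satisfies

$$\sum_{\xi'}(\sqrt{\hat p}-\sqrt p)^2\le2\varepsilon^2+\frac{18S\Lambda}{\max\{1,n\}},$$

which is also true for unvisited rows. Whenever an action is chosen, the update rule ensures that $n_t+1\le2\max\{1,n^\circ\}$. On the event above, the current model $Q$ therefore satisfies

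$$\mathsf h\big(p_t,Q(\xi_t,\cdot)\big)\le3\varepsilon^2+\frac{36S\Lambda}{n_t(\xi_t)+1}.$$

The expected sum of the left side over all $t$ is at most $3\varepsilon^2T+36S^2\Lambda(1+\ln T)+1$. Apply Lemma 11 in each block, stopping at the first update after its start, and use Cauchy–Schwarz over blocks. □

### B.2 Proof of Theorem 3

For a stochastic matrix $Q$, define

$$\bar V_k^Q(\xi)=\max_xV^Q_{t_k}(x,\xi),\qquad u_k^Q=\bar V_k^Q-V^Q_{t_k},\qquad g_k^Q=\bar V_k^Q-Q^{\,t_{k+1}-t_k}\bar V^Q_{k+1}.$$

By R3, $0\le u_k^Q\le H$. Consider a deterministic controller with block rewards $R_k$ and states $s_k$ at the block endpoints. Its adjusted reward is

$$Y_k^Q=R_k-u^Q_{k+1}(s_{k+1})+u^Q_k(s_k).$$

Given the history at $t_k$, this is a function of the exogenous path in the block, and it ranges over an interval of length at most $2H$. If that path follows $Q$, the mean of $\bar V_{k+1}^Q$ does not depend on the controller. Bellman optimality therefore gives

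$$\mathbb E_QY_k^Q\le g_k^Q(\xi_{t_k}),\quad\text{with equality for a $Q$-optimal controller.}\tag{5}$$

The equality case, started from an $x$ with $u_k^Q=0$, shows that $|g_k^Q|\le H$.

Let $J^\star$ and $J$ be the expected total rewards of an optimal deterministic policy and of PTO. Introduce a *shadow* controller that starts at $x_0$, follows a $P_0$-optimal policy, and is fed the exogenous path generated by PTO. Let $\widetilde J$ be its expected total reward. Tildes denote its other quantities.

*Step 1: comparator against shadow.* For either controller, $\sum_kY_k^{P_0}$ is the total reward plus the same constant $u_0^{P_0}(x_0,\xi_0)$. By Eqs. (4) and (5),

$$J^\star-\widetilde J\le\sum_k\Big(\mathbb E^\star g_k^{P_0}(\xi_{t_k})-\mathbb E^{\rm PTO}g_k^{P_0}(\xi_{t_k})\Big)+24\varepsilon H^{3/2}K.\tag{6}$$

Both exogenous processes are $\varepsilon$-perturbations of $P_0$. Theorem 1 bounds the sum by $C\varepsilon S^{3/2}T\ln(2T)$.

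*Step 2: shadow against PTO.* Let $Z_k=\widetilde Y_k^{Q_k}-Y_k^{Q_k}$. Let $Z'_k$ be its value on the same exogenous path if PTO kept the model $Q_k$ throughout the block.

The two controllers share $\xi_{t_k}$, so Eq. (5) gives $\mathbb E_{Q_k}Z'_k\le0$. The true conditional mean of $Z_k'$ is therefore at most $4Hd_k(Q_k)$. Also, $Z_k=Z'_k$ unless the block contains an update, and always $|Z_k-Z'_k|\le2H$.

In $\sum_kZ_k$, the terms involving $u$ telescope except when $Q_k\ne Q_{k-1}$. Each such change leaves at most $2H$. Hence

$$\widetilde J-J\le4H\,\mathbb E\sum_kd_k(Q_k)+4HU\le C\big(S\Lambda\sqrt{HT}+\varepsilon\sqrt H\,T\big),$$

by Lemma 12 and $H\le T$. Adding Eq. (6) proves the first claim.

R2 was used only to bound the sum in Eq. (6). For identical episodes, every $g_k^{P_0}$ equals the optimal reference value of one episode, which lies in $[0,H]$. Proposition 2 then bounds that sum by $12\varepsilon SHT$. □

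## C Proofs of the lower bounds

In each construction we average over a finite family of instances. Some member of the family then attains the bound.

**Lemma 13 (First-order expansion).** *Under $\mathbb P_0$, let $\zeta_t\in\{-1,0,1\}$ be a finite martingale difference sequence. Put $W=\sum_t\zeta_t$ and $N=\sum_t\zeta_t^2$. For $|\delta|\le1/2$, let $\mathbb P_\delta$ have density $L=\prod_t(1+\delta\zeta_t)$. Then every $Y\in[0,1]$ satisfies*

$$\big|\mathbb E_\delta Y-\mathbb E_0Y-\mathrm{artanh}(\delta)\,\mathbb E_0[WY]\big|\le\delta^2\,\mathbb E_0N.$$

*Proof.* We have $\ln L=\mathrm{artanh}(\delta)W-\gamma N$, where $\gamma=-\frac12\ln(1-\delta^2)\le\delta^2$. Thus

$$L-1-\mathrm{artanh}(\delta)W=(L-1-\ln L)-\gamma N.$$

The left side has mean zero. The right side is therefore a difference of two nonnegative variables, each of mean $\gamma\,\mathbb E_0N$. Multiply by $Y$ and take expectations. □

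### C.1 The noisy clock: Theorem 5(a)

Let $\kappa$ be a small absolute constant, fixed below. Put $m=\lfloor S/4\rfloor$, $b=\lfloor\sqrt m\rfloor$ and $\lambda=\kappa m^2/T\le\kappa/m^2$. Choose $S_0$ so that $\kappa m\ge16$.

*The instance.* There are countdown states $\mathsf c_1,\dots,\mathsf c_{m+b}$ and walk states $\mathsf w_y$ for integers $|y|<m$. Identify $\mathsf c_0$ with $\mathsf w_0$, and $\mathsf w_{\pm m}$ with $\mathsf c_{m\pm b}$. This uses at most $4m\le S$ states, and any others are unreachable and absorbing. The process starts at $\mathsf w_0$. Actions lie in $\{0,1\}$, and $\omega\in\{\pm1\}$ is a hidden uniform sign.

- From $\mathsf c_j$, the chain moves to $\mathsf c_{j-1}$ with probability $\lambda$ and otherwise stays.
- From $\mathsf w_y$, it moves to $\mathsf w_{y\pm1}$ with probability $(1\pm\delta\omega a)/4$ and otherwise stays.

The reference $P_0$ is the case $\delta=0$. R1 holds for $\delta\le\varepsilon$, R2 holds with $\ell=0$, and R3 is trivial. Define the phase by $\phi(\mathsf c_j)=j$ and $\phi(\mathsf w_y)=by/m$, modulo $m$. This is consistent with the identifications. The reward is

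$$r_t(\xi)=\tfrac12+\tfrac12\sin\big(2\pi(\phi(\xi)+\lambda t)/m\big).$$

Let $Y=T^{-1}\sum_{t<T}r_t(\xi_t)$.

*Step 1: the phase under $P_0$.* Consider the transitions before time $t$. Let $W_t$ be the signed sum of the walk moves and $N_t$ their number. Let $G_t$ be the time spent in walk states and $B_t$ the number of countdown moves.

Both $W_t$ and $\bar B_t=B_t-\lambda(t-G_t)$ are martingales. They are orthogonal because they never change at the same step. The angle inside the reward equals, modulo $2\pi$,

$$\Theta_t=\frac{2\pi}m\Big(\frac bmW_t-\bar B_t+\lambda G_t\Big).$$

*Step 2: moments.* Drive the countdown by Bernoulli$(\lambda)$ variables drawn at all $T$ steps, independently of the walks. Their sum $B^+$ has mean $\kappa m^2$ and $L^4$ norm at most $C\kappa m^2$. At most $1+2B^+/m$ walks are started. Each lasts as long as a lazy simple random walk takes to leave $(-m,m)$, a time with $L^4$ norm at most $Cm^2$. Hence $\|N_T\|_4\le\|G_T\|_4\le C\kappa m^3$.

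Burkholder's inequality (1973) states that $\|M_t\|_4\le C\|\sum_{u<t}(\Delta M_u)^2\|_2^{1/2}$ for a martingale started at zero. It gives

$$\|W_t\|_4\le C\sqrt\kappa\,m^{3/2},\qquad\|\bar B_t\|_4\le C\sqrt\kappa\,m,\qquad\|\Theta_t\|_4\le C\sqrt\kappa.$$

For $t\ge T/2$ and small $\kappa$, we have $\mathbb EB_t=\lambda(t-\mathbb EG_t)\ge\kappa m^2/4$. At least $B_t/(2m)$ walks have started by time $t$. A complete walk makes $m^2$ moves on average, and an unfinished one has at most $m^2$ expected moves left. Wald's identity gives

$$\mathbb EN_t\ge m^2(\kappa m/8-1)\ge\kappa m^3/16\qquad(t\ge T/2).$$

*Step 3: correlation with the reward.* Use $|\sin\theta-\theta|\le\theta^2$, the identity $\mathbb EW_t^2=\mathbb EN_t$, and orthogonality. For every $t$,

$$\begin{aligned}\mathbb E[W_T\sin\Theta_t]=\mathbb E[W_t\sin\Theta_t]&\ge\frac{2\pi b}{m^2}\mathbb EN_t-\|W_t\|_2\Big(\frac{2\pi\lambda}m\|G_t\|_2+\|\Theta_t\|_4^2\Big)\\&\ge\frac{2\pi b}{m^2}\mathbb EN_t-C\kappa^{3/2}m^{3/2}.\end{aligned}$$

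Averaging over $t$ gives $\mathbb E[W_TY]\ge(c\kappa-C\kappa^{3/2})m^{3/2}$. Fix $\kappa$ small enough that, for an absolute constant $c_1\in(0,1)$,

$$\mathbb E_0[W_TY]\ge c_1m^{3/2},\qquad\mathbb E_0N_T\le m^3.$$

*Step 4: regret.* For any learner, apply Lemma 13 with parameter $\omega\delta$, taking $\zeta_t$ to be $a_t$ times the walk move at step $t$. The first-order term cancels on averaging over $\omega$. The learner's average of $Y$ is thus at most $\mathbb E_0Y+\delta^2m^3$, and $\mathbb E_0Y$ does not depend on the learner.

The comparator always plays $0$ if $\omega=-1$, and obtains $\mathbb E_0Y$. It always plays $1$ if $\omega=1$, and obtains at least $\mathbb E_0Y+c_1\delta m^{3/2}-\delta^2m^3$. The average regret is at least

$$\tfrac T2\big(c_1\delta m^{3/2}-3\delta^2m^3\big).$$

Take $\delta=\min\{\varepsilon,c_1m^{-3/2}/6\}$. □

### C.2 A majority counter: Theorem 5(b) and (c)

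Let $d=\lfloor S/2\rfloor$. Exogenous states are pairs $(i,\sigma)\in[d]\times\{\pm1\}$, with one extra unreachable absorbing state if $S$ is odd. From $(i,\sigma)$, the next index $i'$ is uniform, and the next sign has mean $\theta(i,i')\in[-1/2,1/2]$. R2 holds with $\ell=0$.

Divide the run into episodes of $H$ steps, and give no reward in any leftover steps. Let $n$ be the largest odd integer not exceeding $H/2$, so that $n\ge H/6$. At step $0$ of an episode, the learner chooses a matrix $\hat\omega\in\{\pm1\}^{d\times d}$. The endogenous state stores $\hat\omega$ and the latest index, and accumulates

$$Z=\sum_{h=1}^{n}\hat\omega(i_h,i_{h+1})\,\sigma_{h+1}.$$

Steps $n+1,\dots,H-1$ each pay $Y=\mathbf 1\{Z>0\}$, and there are at least $H/4$ of them. The other steps pay nothing. The endogenous state is then reset, so R3 holds.

Suppose that $\theta=\delta\omega$ for a sign matrix $\omega$. Apply Lemma 13 to the $n$ counted signs, with $\zeta_h=\omega(i_h,i_{h+1})\sigma_{h+1}$. When $\theta=0$, the summands of $Z$ are independent uniform signs, independent of the indices. Each counted pair of indices is uniform. Hence, given the past and $\hat\omega$,

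$$\Big|\mathbb EY-\tfrac12-\mathrm{artanh}(\delta)\,\mu\,\frac{\langle\omega,\hat\omega\rangle}{d^2}\Big|\le\delta^2n,\qquad\mu=\tfrac12\mathbb E_0|Z|\ge\frac{\sqrt n}3.\tag{7}$$

The last inequality is Khintchine's bound $\mathbb E_0|Z|\ge\sqrt{n/2}$.

*Part (b).* Let $P_\varepsilon=P_0$ have $\theta=\delta\omega$, where $\omega$ is uniform and

$$\delta=\min\Big\{\frac d{4\sqrt T},\ \frac1{24\sqrt n}\Big\}.$$

Each index pair occurs at most $2T/d^2$ times in expectation. Flipping one entry of $\omega$ therefore changes the law of the history by at most $8\delta^2T/d^2\le1/2$ in relative entropy. By Pinsker's inequality, the change is at most $1/2$ in total variation.

It follows that $\mathbb E\langle\omega,\hat\omega\rangle\le d^2/2$ in every episode. By Eq. (7), the choice $\hat\omega=\omega$ raises $\mathbb EY$ by at least $\delta\sqrt n/6-2\delta^2n\ge\delta\sqrt n/12$. The regret is at least

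$$\lfloor T/H\rfloor\,\frac H4\,\frac{\delta\sqrt n}{12}\ge c\min\{T,S\sqrt{HT}\}.$$

*Part (c).* Assume that $\varepsilon>0$. Fix $\hat\omega\equiv1$ and let the reference have $\theta\equiv0$. Offer the same $A$ actions at every step. One of them, chosen uniformly in advance, sets $\theta\equiv\delta=\min\{\varepsilon,1/(24\sqrt n)\}$ for that step. The others have no effect, so R1 holds.

Until the learner plays the special action, its observations follow the reference. It therefore ever plays that action with probability at most $T/A$, and gains at most $T^2/A$ over the reference reward. By Eq. (7), always playing the special action gains at least $cT\delta\sqrt n$. Taking $A$ large gives regret at least $cT\min\{1,\varepsilon\sqrt H\}$. □
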